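\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\re}{Re}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{On the optimal error exponent for antidistinguishing\\ independently prepared quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

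\begin{document}
\maketitle

\begin{abstract}
In the experiment of Pusey, Barrett, and Rudolph, each of $n$ systems is prepared in a state drawn independently from a fixed ensemble, and a joint measurement has to rule out one string of preparations. Distinct pure states allow this to be done without error once $n$ is large. Full-rank states never do, and we ask how fast the optimal error probability decays.

We determine the optimal error exponent for every finite ensemble of full-rank states in finite dimension. It is given by an optimization over analytic functions on a strip whose values are operators on a single system. Ensembles without full rank are obtained as a monotone limit. The formula has two interpolation parameters, and at one corner of their range it reduces to the semi-definite program $\kappa$ of Mishra, Nussbaum, and Wilde. It also gives the regularized Doeblin coefficient of every channel with positive definite Choi operator. For two equiprobable qubit states of equal purity, we evaluate the exponent in closed form on an explicit region, which contains the pair $|0\rangle,|+\rangle$ under depolarizing noise of any strength. On this region $\kappa$ is exact and two-qubit measurements are optimal. For weakly depolarized pure qubit states with overlap greater than $4/5$, we show that $\kappa$ is not exact.
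\end{abstract}

\tableofcontents

\section{Introduction}

To antidistinguish an ensemble of quantum states is to name a member of the ensemble that was not prepared. The task has two natural extensions to $n$ systems. In the first, one label $i$ is drawn and all the systems are prepared in the state $\rho_i$. The error exponent of this problem was introduced by Mishra, Nussbaum, and Wilde \cite{MNW23}. In the second, a new label is drawn for each system. The joint state is then $\rho_{i_1}\otimes\cdots\otimes\rho_{i_n}$, and the goal is to name a string other than $(i_1,\ldots,i_n)$. This is the task in the theorem of Pusey, Barrett, and Rudolph (PBR) on the reality of the quantum state \cite{PBR12}.

For probability distributions the second problem is trivial. The least likely string consists of the least likely letters, so the optimal error probability is the $n$th power of its value for one system. For quantum states, joint measurements can do much better. The pair $|0\rangle,|+\rangle$ cannot be antidistinguished perfectly, but its four products on two qubits can. Any amount of depolarizing noise makes the error probability positive for all $n$, and so there is an error exponent to be found. This exponent determines the best bound that the PBR argument gives on the overlap of noisy preparations in an ontological model.

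A candidate answer appears in \cite{MNW23}, namely
\begin{equation}\label{eq:kappa-states}
\kappa(\rho_1,\ldots,\rho_r)=\max\{\Tr[Y]: -\rho_i\le Y\le\rho_i\ \text{for all } i\}.
\end{equation}
It is used there to bound the exponent of the first problem, by way of the implication
\begin{equation}\label{eq:pm}
-A'\le A\le A',\quad -B'\le B\le B'\quad\Longrightarrow\quad -A'\otimes B'\le A\otimes B\le A'\otimes B'.
\end{equation}
Nothing in \eqref{eq:pm} requires the two systems to carry the same label, so $\kappa$ also bounds the exponent of the second problem. For that problem it is exact on commuting states, and it vanishes on distinct pure states, in agreement with the PBR theorem. We therefore ask: \emph{what is the optimal error exponent for independently prepared states, and is it given by $\kappa$?}

\subsection{Contributions}

All Hilbert spaces in this paper are finite-dimensional.
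\begin{itemize}
\item We determine the optimal error exponent for every finite ensemble of full-rank states (Theorem~\ref{thm:main}). The answer is an optimization over a family $\kappa_{s,t}$, defined by complex interpolation, with $\kappa_{1,1}=\kappa$. It involves no tensor powers, although it does involve an infinite-dimensional space of analytic functions. The theorem also covers the Doeblin coefficient of tensor powers of a channel and the probability of losing all parallel repetitions of a two-message game, provided that the operator describing the channel or game is positive definite.

\item As the main step, we show under the same assumption that measurements with non-positive elements and subexponential overhead can be replaced by genuine measurements at no cost in the exponent (Proposition~\ref{prop:positivity}).

\item For states of arbitrary rank, the exponent is a monotone limit of full-rank exponents. It is infinite if and only if the supports have trivial intersection, and then the error probability is zero beyond an explicit number of systems (Proposition~\ref{prop:singular}).

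\item For two equiprobable qubit states of equal purity, we obtain
\begin{itemize}
\item[$\circ$] a closed form on an explicit region containing the depolarized pair $|0\rangle,|+\rangle$, where $\kappa$ is exact (Theorem~\ref{thm:qubit}), and
\item[$\circ$] a proof that $\kappa$ is not exact for weakly depolarized pure states of overlap greater than $4/5$ (Theorem~\ref{thm:noise}).
\end{itemize}
\end{itemize}

\subsection{Literature review}

For identical copies, the classical exponent and the first quantum bounds are due to \cite{MNW23}. The bound given by $\kappa$ was improved to a log-Euclidean one in \cite{JMMW24}, and perfect exclusion from many copies was studied in \cite{RGG26}. These results concern $r$ hypotheses, whereas our problem has $r^n$.

For independent preparations, \cite{PBR12} gives a perfect measurement for two pure states, together with a noise-tolerant inequality that we recall in Section~\ref{sec:qubit}. The formulation as a semi-definite program and the optimal measurement for two pure states are found in \cite{BJOP14}.

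The closest work is that of George, Hirche, Nuradha, and Wilde \cite{GHNW25}. They interpret the quantum Doeblin coefficient $\alpha$ of a channel as an exclusion value and show that it is submultiplicative but not multiplicative. They also show that its two-sided variant $\alpha_\pm$, the channel version of $\kappa$, is multiplicative. The regularization of $\alpha$ thus lies between $\alpha_\pm$ and $\alpha$. The same failure of multiplicativity was discovered for two-message games by Molina and Watrous \cite{MW12} under the name of hedging, and a two-parameter family of qubit games was solved in \cite{AMR13}. We know of no earlier general formula for the asymptotic rate in any of these settings.

Several of our tools are borrowed. Complex interpolation \cite{Cal64} is a familiar source of inequalities for quantum divergences; see, e.g., \cite{Bei13}. The use of Stein extension to extend polynomials from a subvariety with subexponential loss comes from arithmetic geometry; see \cite{Bos04}. The polynomial estimates for permutation-invariant operators are in the spirit of \cite{CKR09}.

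\subsection{Paper organization}

Section~\ref{sec:background} defines the problem and lists the results that we quote. Section~\ref{sec:main} states and proves the formula for the exponent, and Section~\ref{sec:qubit} treats qubits. Two lemmas are proved in Appendices~\ref{app:norms} and~\ref{app:flat}.

\section{Mathematical background}\label{sec:background}

\subsection{Antidistinguishability of independently prepared states}

Let $\cH$ be a Hilbert space of dimension $d$, with operator space $\cL(\cH)$ and set of states $\cD$. Let $\cE=\{(\eta_i,\rho_i):i\in[r]\}$ be an ensemble on $\cH$, where $[r]=\{1,\ldots,r\}$ and all $\eta_i>0$. For $\bi\in[r]^n$, write $\eta_\bi=\eta_{i_1}\cdots\eta_{i_n}$ and $\rho_\bi=\rho_{i_1}\otimes\cdots\otimes\rho_{i_n}$. The optimal error probability for $n$ independent preparations is
\begin{equation}
\Err(\cE^{\otimes n})=\min_{\{M_\bi\}}\sum_{\bi\in[r]^n}\eta_\bi\Tr[M_\bi\rho_\bi],
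\end{equation}
where the minimum is over positive operator-valued measures (POVMs) on $\cH^{\otimes n}$.

It costs nothing to work more generally. Let $\cK$ have dimension $k$. For $J\ge0$ on $\cK\otimes\cH$, set
\begin{align}
\alpha(J)&=\min\{\Tr[XJ]:X\ge0,\ \Tr_\cK X=I\},\\
\kappa(J)&=\max\{\Tr[Y]:-J\le I\otimes Y\le J\}.
\end{align}
If $J_\cE=\sum_i\proj{i}\otimes\eta_i\rho_i$, then $\Err(\cE^{\otimes n})=\alpha(J_\cE^{\otimes n})$, because only the diagonal blocks of $X$ matter and these range over all POVMs. If $J$ is the Choi operator of a channel, then $\alpha(J)$ is its Doeblin coefficient \cite[Proposition~3]{GHNW25}. If $J$ represents the losing outcome of a two-message game, then $\alpha(J^{\otimes n})$ is the least probability of losing all of $n$ parallel repetitions \cite[Section~3]{AMR13}.

Tensor products of feasible operators are feasible. Hence $\alpha$ is submultiplicative, and Fekete's lemma justifies the following definition.

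\begin{definition}
For $J\ge0$, let
\begin{equation}\label{eq:alpha-infty}
\alpha^\infty(J)=\lim_{n\to\infty}\alpha(J^{\otimes n})^{1/n}=\inf_{n\ge1}\alpha(J^{\otimes n})^{1/n}.
\end{equation}
The optimal error exponent for independent preparations from $\cE$ is
\begin{equation}
\operatorname{E}_{\mathrm{ind}}(\cE)=\lim_{n\to\infty}-\frac1n\ln\Err(\cE^{\otimes n})=-\ln\alpha^\infty(J_\cE).
\end{equation}
\end{definition}

Throughout, $\cA$ denotes either $\cL(\cK\otimes\cH)$ or its subalgebra of block-diagonal operators $\sum_i\proj{i}\otimes A_i$, and we assume that $J\in\cA$. For ensembles we make the second choice.

\subsection{Permutation-invariant operators and polynomials}

Call an operator $A$ on $(\mathbb{C}^q)^{\otimes m}$ \emph{invariant} if it commutes with all permutations of the factors. Such an operator is determined by the polynomial
\begin{equation}
A(Z)=\Tr[A\,Z^{\otimes m}],\qquad Z\in\cL(\mathbb{C}^q),
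\end{equation}
and every homogeneous polynomial of degree $m$ arises in this way. We write $A\circ B$ for the average of $A\otimes B$ over all permutations of the factors, so that $(A\circ B)(Z)=A(Z)B(Z)$. This product preserves positivity. It also satisfies \eqref{eq:pm}, which follows from
\begin{equation}
2(A'\otimes B'\pm A\otimes B)=(A'+A)\otimes(B'\pm B)+(A'-A)\otimes(B'\mp B).
\end{equation}

For invariant $X$ on $(\cK\otimes\cH)^{\otimes m}$, let $\overline X$ be the partial trace over all copies of $\cK$. Thus $\overline X(Y)=X(I\otimes Y)$. For invariant $Q$ on $\cH^{\otimes m}$, let $\widehat Q=(I_\cK/k)^{\otimes m}\otimes Q$, which has partial trace $Q$. With $I_m$ the identity on $\cH^{\otimes m}$, we have
\begin{equation}
I_m(Y)=(\Tr Y)^m,\qquad \widehat{I_m}(J)=c_J^m,\qquad\text{where } c_J=\Tr[J]/k.
\end{equation}

\begin{lemma}\label{lem:norms}
Every invariant operator $A$ on $(\mathbb{C}^q)^{\otimes m}$ satisfies
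\begin{align}
\|A\|_1&\le(m+1)^{q^2}\max_{U\ \mathrm{unitary}}|A(U)|,\label{eq:trace-norm}\\
\|A\|_\infty&\le(m+1)^{2q^2}\max_{\|Y\|_1\le1}|A(Y)|.\label{eq:op-norm}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:norms}.
\end{proof}

\subsection{Results from complex analysis}\label{sec:complex}

Let $\mathbb{S}=\{\zeta\in\mathbb{C}:0<\re\zeta<1\}$. A function with values in a finite-dimensional complex vector space is \emph{regular} if it is bounded and continuous on the closure of $\mathbb{S}$ and holomorphic in $\mathbb{S}$. Besides the three-lines theorem, we use the following four results.

\medskip\noindent\textbf{Calder\'on's duality theorem} \cite{Cal64}, \cite[Corollary~4.5.2]{BL76}. Given two norms $\|\cdot\|_{[0]}$ and $\|\cdot\|_{[1]}$ on a finite-dimensional complex space, define for $0<s<1$
\begin{equation}\label{eq:calderon}
\|A\|_{[s]}=\inf\Big\{\max_{j=0,1}\ \sup_{\re\zeta=j}\|F(\zeta)\|_{[j]}: F\text{ regular},\ F(s)=A\Big\}.
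\end{equation}
This is a norm, it satisfies $\|A\|_{[s]}\le\|A\|_{[0]}^{1-s}\|A\|_{[1]}^s$, and its dual is obtained by applying \eqref{eq:calderon} to the two dual norms.

\medskip\noindent\textbf{Kiselman's minimum principle} \cite{Kis78}. If $u(\zeta,A)$ is plurisubharmonic on $\mathbb{S}\times\mathbb{C}^N$ and independent of $\operatorname{Im}\zeta$, then $\inf_\zeta u(\zeta,A)$ is plurisubharmonic in $A$ (the constant $-\infty$ being allowed).

\medskip\noindent\textbf{Cartan's extension theorem} \cite[Chapters~VIII and~IX]{GR65}. Let $V$ be a closed analytic subset of a pseudoconvex domain $\Omega\subseteq\mathbb{C}^N$. A function holomorphic in a neighborhood of $V$ agrees on $V$ with a function holomorphic on $\Omega$.

\medskip\noindent\textbf{Bernstein's lemma} \cite[Section~5.5]{Ran95}. A polynomial $p$ of degree at most $n$ satisfies, for real $y$,
\begin{equation}\label{eq:bernstein}
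|p(\mathrm{i}y)|\le\big(|y|+\sqrt{1+y^2}\big)^n\max_{[-1,1]}|p|\le e^{n|y|}\max_{[-1,1]}|p|.
\end{equation}

\section{Interpolated $\kappa$ quantities and the optimal error exponent}\label{sec:main}

The constraint in $\kappa(J)$ says that $I\otimes Y=FG^\dag$ with $FF^\dag\le J$ and $GG^\dag\le J$. We relax it by interpolating each factor between $J$ and the set of all states.

\begin{definition}\label{def:kappa-st}
A regular $\cA$-valued function $F$ is \emph{admissible} for $J$ if
\begin{align}
F(\zeta)F(\zeta)^\dag&\le I\otimes\sigma_\zeta\ \text{ for some }\sigma_\zeta\in\cD, &&\text{whenever }\re\zeta=0,\\
F(\zeta)F(\zeta)^\dag&\le J, &&\text{whenever }\re\zeta=1.
\end{align}
For $s,t\in[0,1]$, define
\begin{equation}
\kappa_{s,t}(J)=\sup\big\{|\Tr Y|: Y\in\cL(\cH),\ I\otimes Y=F(s)G(t)^\dag,\ F,G\text{ admissible}\big\}.
\end{equation}
\end{definition}

For an ensemble, an admissible function is a tuple $F_1,\ldots,F_r$ of $d\times d$ matrix functions. On the left boundary line, the $F_iF_i^\dag$ lie below a common state. On the right boundary line, $F_iF_i^\dag\le\eta_i\rho_i$. The constraint on $Y$ is that $Y=F_i(s)G_i(t)^\dag$ for every $i$.

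\begin{remark}
We have $\kappa_{1,1}=\kappa$. If $I\otimes Y=F(1)G(1)^\dag$, multiply $F$ by a phase so that $\Tr Y\ge0$. The Hermitian part of $Y$ is then feasible for $\kappa$, since $\pm(FG^\dag+GF^\dag)\le FF^\dag+GG^\dag$. Conversely, a feasible $Y$ satisfies $I\otimes Y=J^{1/2}CJ^{1/2}$ for a contraction $C\in\cA$. The functions $c^{1-\zeta}J^{1/2}C$ and $c^{1-\zeta}J^{1/2}$ are admissible for small $c>0$.
\end{remark}

\begin{theorem}\label{thm:main}
If $J\in\cA$ is positive definite, then
\begin{equation}\label{eq:main}
\alpha^\infty(J)=\sup_{\substack{s,t\in[0,1]\\ s+t>0}}\kappa_{s,t}(J)^{2/(s+t)}.
\end{equation}
In particular, every ensemble $\cE$ of full-rank states satisfies
\begin{equation}
\operatorname{E}_{\mathrm{ind}}(\cE)=\inf_{\substack{s,t\in[0,1]\\ s+t>0}}\ -\frac{2}{s+t}\ln\kappa_{s,t}(J_\cE).
\end{equation}
The inequality ``$\ge$'' in \eqref{eq:main} holds for all positive semi-definite $J\in\cA$.
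\end{theorem}

We prove the inequality ``$\ge$'' first. The reverse inequality is the combination of Propositions~\ref{prop:signed} and~\ref{prop:positivity} below.

\subsection{Optimality}

Let $X$ attain $\alpha_n=\alpha(J^{\otimes n})$, and let $F$ be admissible. The function $X^{1/2}F(\zeta)^{\otimes n}$ is regular, and its squared Hilbert--Schmidt norm is $\Tr[X(FF^\dag)^{\otimes n}]$. On the left boundary line this is at most $\Tr[X(I\otimes\sigma_\zeta)^{\otimes n}]=1$. On the right boundary line it is at most $\alpha_n$. By the three-lines theorem, it is at most $\alpha_n^s$ at $\zeta=s$. If $I\otimes Y=F(s)G(t)^\dag$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\Tr Y|^n=\big|\Tr[X(I\otimes Y)^{\otimes n}]\big|
\le\big\|X^{1/2}F(s)^{\otimes n}\big\|_2\,\big\|X^{1/2}G(t)^{\otimes n}\big\|_2\le\alpha_n^{(s+t)/2}.
\end{equation}
Hence $\alpha_n^{1/n}\ge\kappa_{s,t}(J)^{2/(s+t)}$ for every $n$.

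\subsection{Achievability with signed measurements}

We begin by allowing measurement operators that are not positive, charging for their size through a positive operator that dominates them.

\begin{definition}
A \emph{signed scheme of rate $\lambda>0$} for $J$ is a sequence of invariant Hermitian operators $S_m,\Pi_m$ on $(\cK\otimes\cH)^{\otimes m}$ such that
\begin{equation}\label{eq:scheme}
\overline{S_m}=I_m,\qquad-\Pi_m\le S_m\le\Pi_m,\qquad
\Pi_m(J)\le e^{o(m)}\lambda^m,\qquad\max_{\sigma\in\cD}\overline{\Pi_m}(\sigma)\le e^{o(m)}.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:signed}
Let $J>0$, and let $\lambda$ be the right-hand side of \eqref{eq:main}. Then $J$ has a signed scheme of rate $\lambda$.
\end{proposition}

\begin{proof}
Note that $0<\kappa(J)\le\lambda\le\alpha(J)$. The condition $\overline{S_m}=I_m$ says that the polynomial $S_m$ extends $(\Tr Y)^m$ from the subspace $I\otimes\cL(\cH)$. We obtain all these extensions as Taylor coefficients of one holomorphic function.

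\medskip\noindent\emph{Step 1: a pseudoconvex domain.} On $\cA$, consider
\begin{equation}
\|A\|_{[0]}=\min\{(\Tr B)^{1/2}:AA^\dag\le I\otimes B\},\qquad\|A\|_{[1]}=\|J^{-1/2}A\|_\infty.
\end{equation}
Both are norms. For the first, the triangle inequality follows by optimizing over $c>0$ in $(A+A')(A+A')^\dag\le(1+c)AA^\dag+(1+c^{-1})A'A'^\dag$. A regular function is admissible exactly when its boundary values lie in the respective unit balls. By homogeneity and the definition of $\lambda$, for $0<s,t<1$,
\begin{equation}\label{eq:pairing}
I\otimes Y=AB\quad\Longrightarrow\quad|\Tr Y|\le\lambda^{(s+t)/2}\|A\|_{[s]}\|B^\dag\|_{[t]}.
\end{equation}

Let $\mathcal F$ be the family of regular functions with values in the dual of $\cA$ whose boundary values lie in the respective dual unit balls. This family is invariant under vertical translations, so Calder\'on's theorem gives
\begin{equation}
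\|A\|_{[\re\zeta]}=\sup_{f\in\mathcal F}|\langle f(\zeta),A\rangle|,\qquad\zeta\in\mathbb{S},
\end{equation}
where the pairing is bilinear. The family is uniformly bounded by the three-lines theorem, and hence locally equicontinuous in $\mathbb{S}$. The supremum is therefore continuous in $(\zeta,A)$, and its logarithm is plurisubharmonic. By Kiselman's principle, the function
\begin{equation}
h(A)=\inf_{0<s<1}\lambda^{s/2}\|A\|_{[s]}
\end{equation}
has a plurisubharmonic logarithm. It satisfies $h(cAU)=|c|\,h(A)$ for $c\in\mathbb{C}$ and unitary $U\in\cA$, and
\begin{equation}\label{eq:h-bound}
h(A)\le\min\big\{\|A\|_{[0]},\ \lambda^{1/2}\|A\|_{[1]}\big\}.
\end{equation}
Plurisubharmonicity is preserved by the conjugate-linear map $B\mapsto B^\dag$. Thus
\begin{equation}
\Omega=\{(A,B)\in\cA\times\cA:h(A)<1,\ h(B^\dag)<1\}
\end{equation}
is a sublevel set of a plurisubharmonic function on $\cA\times\cA$, and so it is pseudoconvex. It is also balanced, that is, closed under multiplication by scalars of modulus at most one.

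\medskip\noindent\emph{Step 2: extension.} Let $V=\{(A,B)\in\Omega:AB\in I\otimes\cL(\cH)\}$, a closed analytic subset of $\Omega$. By \eqref{eq:pairing}, we have $|\Tr[AB]/k|<1$ on $V$. Cartan's theorem provides a holomorphic function $\Psi$ on $\Omega$ such that
\begin{equation}\label{eq:geometric}
\Psi(A,B)=\frac{1}{1-\Tr[AB]/k}\qquad\text{on }V.
\end{equation}
The maps $(A,B)\mapsto(AU,U^\dag B)$, for unitary $U\in\cA$, preserve $\Omega$, $V$, and the right-hand side of \eqref{eq:geometric}. After averaging, we may assume that they preserve $\Psi$.

Let $\Psi_{2m}$ be the homogeneous part of degree $2m$ in the Taylor series of $\Psi$ at zero. The function $g\mapsto\Psi_{2m}(Ag,g^{-1}B)$ is holomorphic on the invertible elements of $\cA$ and constant on the unitaries, and hence it is constant. Taking $g=B$, and using continuity for singular $B$, we get
\begin{equation}
\Psi_{2m}(A,B)=p_m(AB),\qquad\text{where }p_m(Z)=\Psi_{2m}(Z,I).
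\end{equation}
The polynomial $p_m$ is homogeneous of degree $m$, since $p_m(c^2Z)=\Psi_{2m}(cZ,cI)=c^{2m}p_m(Z)$. Expanding \eqref{eq:geometric} at $(cI\otimes Y,cI)$ in powers of $c$ shows that $p_m(I\otimes Y)=(\Tr Y)^m$.

Let $\mathcal B$ be the compact set on which the right-hand side of \eqref{eq:h-bound} is at most one. For $0<c<1$, the set $c\mathcal B\times c\mathcal B^\dag$ is a compact balanced subset of $\Omega$. Cauchy's estimate gives $|\Psi_{2m}|\le C_c\,c^{-2m}$ on $\mathcal B\times\mathcal B^\dag$, with $C_c$ independent of $m$. Since $c$ is arbitrary, the maximum of $|\Psi_{2m}|$ on that set is at most $e^{o(m)}$. Put
\begin{equation}
\mathcal P=\{J/\lambda\}\cup\{I\otimes\sigma:\sigma\in\cD\}.
\end{equation}
Then $P^{1/2}C\in\mathcal B$ for every $P\in\mathcal P$ and every contraction $C\in\cA$.

Compose $p_m$ with the pinching of $\cL(\cK\otimes\cH)$ onto $\cA$, and let $S_m$ be the invariant operator with this polynomial. The pinching is contractive and commutes with multiplication by elements of $\cA$. Therefore $\overline{S_m}=I_m$, and
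\begin{equation}\label{eq:S-bound}
\big|S_m(P^{1/2}UP'^{1/2})\big|\le e^{o(m)}
\end{equation}
uniformly over $P,P'\in\mathcal P$ and unitaries $U$ on $\cK\otimes\cH$. The number $S_m^\dag(Z)$ is the complex conjugate of $S_m(Z^\dag)$, so both properties survive when we replace $S_m$ by its Hermitian part.

\medskip\noindent\emph{Step 3: a dominating operator.} Take a $1/(md)$-net $\omega_1,\ldots,\omega_L$ of $\cD$ in operator norm, with $L$ polynomial in $m$, and put $\sigma_j=(m\omega_j+I/d)/(m+1)$. Every state is at most $(1+1/m)\sigma_j$ for some $j$. Let
\begin{equation}
P_0=J/\lambda,\qquad P_j=I\otimes\sigma_j\quad(1\le j\le L),\qquad T=\sum_{j=0}^LP_j^{\otimes m}>0,
\end{equation}
and define
\begin{equation}
\Pi_m=T^{-1/2}\big|T^{1/2}S_mT^{1/2}\big|T^{-1/2}.
\end{equation}
This operator is invariant and satisfies $-\Pi_m\le S_m\le\Pi_m$.

Let $\Gamma$ be the block row with entries $(P_j^{1/2})^{\otimes m}$. Since $\Gamma\Gamma^\dag=T$, the operators $\Gamma^\dag S_m\Gamma$ and $T^{1/2}S_mT^{1/2}$ have the same trace norm. Applying \eqref{eq:trace-norm} and \eqref{eq:S-bound} to each block of the former gives
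\begin{equation}
\sum_j\Pi_m(P_j)=\big\|T^{1/2}S_mT^{1/2}\big\|_1
\le\sum_{j,j'}\big\|(P_j^{1/2})^{\otimes m}S_m(P_{j'}^{1/2})^{\otimes m}\big\|_1\le e^{o(m)}.
\end{equation}
Since $(1+1/m)^m\le e$, this proves the last two conditions in \eqref{eq:scheme}.
\end{proof}

\subsection{From signed measurements to POVMs}

\begin{proposition}\label{prop:positivity}
If $J>0$ has a signed scheme of rate $\lambda$, then $\alpha^\infty(J)\le\lambda$.
\end{proposition}

The operator $\Pi_m$ is positive but not normalized. The usual remedy of conjugating by $\overline{\Pi_m}^{\,-1/2}$ gives no control over an exponentially small error probability. We proceed in two stages instead. The first makes the normalization error exponentially small, though only at a small rate.

\begin{lemma}\label{lem:flat}
Let $d\ge2$, let $J>0$ have a signed scheme of rate $\lambda$, and let $\lambda'>\lambda$. There are $c>0$ and, for an unbounded set of integers $n$, invariant Hermitian operators $X\ge0$ and $S$ on $(\cK\otimes\cH)^{\otimes n}$ such that
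\begin{equation}
\overline S=I_n,\qquad-\Lambda_nX\le S\le\Lambda_nX,\qquad\|I_n-\overline X\|_\infty\le e^{-cn},\qquad X(J)\le\lambda'^{\,n},
\end{equation}
where $1\le\Lambda_n\le e^{o(n)}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

The second stage uses $S$ to cancel the remaining normalization error exactly.

\begin{proof}[Proof of Proposition~\ref{prop:positivity}]
If $d=1$, then $\overline{\Pi_m}$ is a number that is at least one, and we can divide by it. Suppose that $d\ge2$. Fix $\lambda'>\lambda$ and an integer $\ell\ge1$, and take $X$ and $S$ from Lemma~\ref{lem:flat}. Put $R=I_n-\overline X$, and define on $n(\ell+1)$ systems
\begin{equation}\label{eq:M}
M=\widehat{I_n}\circ X^{\circ\ell}+\widehat R\circ\sum_{j=1}^{\ell}S^{\circ j}\circ X^{\circ(\ell-j)}.
\end{equation}

To check normalization, fix $Y$ and write $a=(\Tr Y)^n=\overline S(Y)$ and $b=\overline X(Y)$. Then
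\begin{equation}
\overline M(Y)=ab^\ell+(a-b)\sum_{j=1}^\ell a^jb^{\ell-j}=a^{\ell+1}.
\end{equation}
Hence $\overline M=I_{n(\ell+1)}$.

To check positivity, let $M_0$ and $M_1$ be the two terms of \eqref{eq:M}. We have $\pm\widehat R\le e^{-cn}\widehat{I_n}$ and $\pm S\le\Lambda_nX$, so \eqref{eq:pm} gives
\begin{equation}
\pm M_1\le\ell\,\Lambda_n^\ell\,e^{-cn}M_0.
\end{equation}
Since $\ell$ is fixed, the coefficient is at most one for large $n$. Then $0\le M\le2M_0$, and so
\begin{equation}
\alpha\big(J^{\otimes n(\ell+1)}\big)\le M(J)\le2c_J^n\lambda'^{\,n\ell}.
\end{equation}
Letting $n\to\infty$ yields $\alpha^\infty(J)\le(c_J\lambda'^{\,\ell})^{1/(\ell+1)}$. Now let $\ell\to\infty$ and $\lambda'\searrow\lambda$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{States without full rank}

\begin{proposition}\label{prop:singular}
For every $J\ge0$,
\begin{equation}\label{eq:limit}
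\alpha^\infty(J)=\lim_{\varepsilon\searrow0}\alpha^\infty(J+\varepsilon I).
\end{equation}
Let $P$ be the support projection of $J$, and let $q=\|\Tr_\cK P\|_\infty/k\le1$. If $q=1$, then $\alpha^\infty(J)>0$. If $q<1$, then $\alpha(J^{\otimes n})=0$ whenever $q^n\le1/6$. For an ensemble, $q<1$ holds if and only if the supports of $\rho_1,\ldots,\rho_r$ have trivial intersection.
\end{proposition}

\begin{proof}
For each $n$, the quantity $\alpha((J+\varepsilon I)^{\otimes n})$ decreases to $\alpha(J^{\otimes n})$ as $\varepsilon\searrow0$. Exchanging the infimum over $\varepsilon$ with the infimum in \eqref{eq:alpha-infty} proves \eqref{eq:limit}.

We have $q=1$ exactly when some unit vector $v$ satisfies $I\otimes\proj{v}\le P$. For an ensemble, this says that $v$ lies in every support. In this case a small positive multiple of $\proj v$ is feasible for $\kappa(J)$, and so $\alpha^\infty(J)\ge\kappa(J)>0$.

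Suppose that $q^n\le1/6$, and put $Q=(\Tr_\cK P/k)^{\otimes n}$. For $Y\in\cL(\cH^{\otimes n})$, let
\begin{equation}
X_Y=k^{-n}(I-P^{\otimes n})(I\otimes Y)(I-P^{\otimes n}).
\end{equation}
Then $\Tr[X_YJ^{\otimes n}]=0$. The partial trace of $X_Y$ is $Y-\mathcal R(Y)$, where
\begin{equation}
\mathcal R(Y)=QY+YQ-k^{-n}\Tr_{\cK^{\otimes n}}\big[P^{\otimes n}(I\otimes Y)P^{\otimes n}\big].
\end{equation}
The subtracted term is a completely positive map that sends $I$ to $Q$, so it has norm $q^n$ with respect to the operator norm. Thus $\mathcal R$ has norm at most $3q^n\le1/2$. The Hermitian operator $Y=\sum_{j\ge0}\mathcal R^j(I)$ satisfies $\|Y-I\|_\infty\le1$ and $Y-\mathcal R(Y)=I$. Hence $X_Y$ is positive semi-definite and feasible.
\end{proof}

\section{Two qubit states and the noisy PBR argument}\label{sec:qubit}

In this section, $\alpha$, $\kappa$, $\kappa_{s,t}$, and $\alpha^\infty$ are evaluated at $J=\rho_+\oplus\rho_-$ for two qubit states $\rho_\pm$. With equal priors, $\operatorname{E}_{\mathrm{ind}}=\ln2-\ln\alpha^\infty$.

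Consider an ontological model in which the two preparations have probability densities $\mu_\pm$ and independent preparations have product densities. The response functions of a measurement sum to one at each ontic state. Therefore every POVM reproduced by the model satisfies
\begin{equation}\label{eq:pbr}
\Big(\int\min\{\mu_+,\mu_-\}\Big)^n\le\sum_{\bi\in\{+,-\}^n}\Tr[M_\bi\rho_\bi].
\end{equation}
This is the noise-tolerant argument of \cite{PBR12}. The best upper bound on the overlap that follows from \eqref{eq:pbr}, over all $n$ and all POVMs, is $\alpha^\infty$.

\subsection{A closed form}

Let $\mathsf X$ and $\mathsf Z$ be the Pauli matrices. Up to a unitary, two distinct qubit states of equal purity have the form
\begin{equation}\label{eq:bloch}
\rho_\pm=\tfrac12(I\pm x\mathsf X+z\mathsf Z),\qquad x>0,\quad z\ge0,\quad x^2+z^2\le1.
\end{equation}
The Helstrom measurement gives $\alpha=1-x$.

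\begin{theorem}\label{thm:qubit}
If the states \eqref{eq:bloch} satisfy $z(x+z)\le1$, then
\begin{equation}
\alpha^\infty=\kappa=
\begin{cases}
1-x, & x\le1-z^2,\\[4pt]
z\sqrt{1-\dfrac{x^2}{1-z^2}}, & x>1-z^2.
\end{cases}
\end{equation}
In the first case, measuring each qubit separately is optimal. In the second case $\alpha^\infty<\alpha$, and measuring the qubits in pairs is optimal for every even $n$.
\end{theorem}

\begin{proof}
Suppose that $x\le1-z^2$, and let $Y=\frac12((1-x)I+z\mathsf Z)$. Then $\rho_\pm-Y=\frac x2(I\pm\mathsf X)\ge0$. Also $\rho_\pm+Y\ge0$, because $(2-x)^2\ge x^2+4z^2$. Hence $1-x\le\kappa\le\alpha^\infty\le\alpha=1-x$.

Suppose that $x>1-z^2$. Put
\begin{equation}
a_0=\frac{1+z}2,\qquad a_1=\frac{1-z}2,\qquad\gamma=\frac{x}{\sqrt{1-z^2}},\qquad\tau=\sqrt{1-\gamma^2},
\end{equation}
and $\Delta=\operatorname{diag}(a_0,a_1)$, so that $\rho_\pm=\Delta^{1/2}(I\pm\gamma\mathsf X)\Delta^{1/2}$. All four matrices $I\pm\gamma\mathsf X\pm\tau\mathsf Z$ are positive semi-definite. Thus $Y=\tau\Delta\mathsf Z$ is feasible, and $\kappa\ge\tau z$.

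For the upper bound we use a measurement of the kind introduced in \cite{PBR12}. Let
\begin{equation}
|\xi\rangle=\xi_0|00\rangle+\xi_1(|01\rangle+|10\rangle)+\xi_2|11\rangle,\qquad|\xi_0|=|\xi_1|=|\xi_2|=1.
\end{equation}
The vectors $\frac12(\mathsf Z^i\otimes\mathsf Z^j)|\xi\rangle$, for $i,j\in\{0,1\}$, form an orthonormal basis. Since $\rho_-=\mathsf Z\rho_+\mathsf Z$, measuring in this basis gives
\begin{align}
\alpha(J^{\otimes2})&\le\langle\xi|\rho_+\otimes\rho_+|\xi\rangle\\
&=a_0^2+a_1^2+2(1+\gamma^2)a_0a_1+2\gamma^2a_0a_1\re[\xi_0^*\xi_2]
+4\gamma\sqrt{a_0a_1}\re[\xi_1^*(a_0\xi_0+a_1\xi_2)]\\
&=\tau^2z^2+\gamma^2\Big|a_0\xi_0+a_1\xi_2+\frac{1-z^2}{x}\,\xi_1\Big|^2.
\end{align}
As the phases vary, $|a_0\xi_0+a_1\xi_2|$ takes every value in $[z,1]$. Our assumptions say that $(1-z^2)/x$ lies in this interval, so the last term can be made zero. Therefore $\tau z\le\kappa\le\alpha^\infty\le\alpha(J^{\otimes2})^{1/2}\le\tau z$. Finally,
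\begin{equation}
(1-x)^2-\tau^2z^2=\frac{(1-z^2-x)^2}{1-z^2}>0,
\end{equation}
so $\alpha^\infty<\alpha$.
\end{proof}

\begin{example}
Apply the depolarizing channel $\rho\mapsto v\rho+(1-v)I/2$, with $0<v\le1$, to $|0\rangle$ and $|+\rangle$. Then $x=z=v/\sqrt2$ and $z(x+z)=v^2\le1$. With $v_*=(\sqrt5-1)/\sqrt2\approx0.874$, we obtain
\begin{equation}
\alpha^\infty=
\begin{cases}
1-v/\sqrt2, & v\le v_*,\\[4pt]
v\sqrt{\dfrac{1-v^2}{2-v^2}}, & v>v_*.
\end{cases}
\end{equation}
For $v\le v_*$, no number of systems makes \eqref{eq:pbr} stronger than the bound from discriminating single qubits. For $v>v_*$, two systems improve on that bound, and further systems add nothing.
\end{example}

\subsection{Nearly parallel states}

We now show that the parameters $s$ and $t$ in Theorem~\ref{thm:main} cannot be fixed at one. For $0<\theta<\pi/2$ and $0<\varepsilon\le1$, let
\begin{equation}\label{eq:noisy}
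|\psi_\pm\rangle=\cos(\theta/2)|0\rangle\pm\sin(\theta/2)|1\rangle,\qquad
\rho_\pm=(1-\varepsilon)\proj{\psi_\pm}+\varepsilon I/2.
\end{equation}
The overlap of the pure states is $\langle\psi_+|\psi_-\rangle=\cos\theta$. Define
\begin{equation}
\beta_\theta=\frac{2\tan(\theta/2)}{1+\tan(\theta/2)},\qquad
n_\theta=\left\lceil\frac{\ln2}{\ln(1+\tan(\theta/2))}\right\rceil.
\end{equation}

\begin{theorem}\label{thm:noise}
The states \eqref{eq:noisy} satisfy
\begin{equation}
\frac{1}{18}\,\varepsilon^{\beta_\theta}\le\alpha^\infty\le3\,\varepsilon^{1/n_\theta},
\qquad\kappa\le\frac{\sqrt{2\varepsilon}}{\sin\theta}.
\end{equation}
In particular, if $\cos\theta>4/5$, then $\alpha^\infty/\kappa\to\infty$ as $\varepsilon\searrow0$.
\end{theorem}

\begin{proof}
For the lower bound, put $q=\beta_\theta/2$ and $p=1-q$, so that $q/p=\tan(\theta/2)$. For $w\in\mathbb{C}$, define
\begin{equation}
|v_\pm(w)\rangle=(p+qw)^2|0\rangle\pm pq(1-w)^2|1\rangle.
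\end{equation}
The moduli of the two coordinates sum to $p+q|w|^2$. Let $\sigma_w$ be the diagonal state whose entries are proportional to these moduli. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:left-line}
\proj{v_\pm(w)}\le(p+q|w|^2)^2\sigma_w.
\end{equation}
The vector $v_\pm(0)$ is a multiple of $\psi_\pm$ of norm at most one. For $|w|\le1$ we have $\|v_\pm(w)-v_\pm(0)\|\le(4pq+q)|w|\le2|w|$. The eigenvalues of $\rho_\pm$ are $1-\varepsilon/2\ge1/2$ and $\varepsilon/2$, so
\begin{equation}\label{eq:right-line}
\big\|\rho_\pm^{-1/2}v_\pm(w)\big\|\le\sqrt2\,\big(1+2|w|\varepsilon^{-1/2}\big),\qquad|w|\le1.
\end{equation}
Fix $0<s<1$, and let $A=p+q\varepsilon^{-s}$ and $B=3\sqrt2\,\varepsilon^{-s/2}$. By \eqref{eq:left-line} and \eqref{eq:right-line}, the pair
\begin{equation}
F_\pm(\zeta)=A^{\zeta-1}B^{-\zeta}\,\big|v_\pm(\varepsilon^{(\zeta-s)/2})\big\rangle\langle0|
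\end{equation}
is admissible. Since $|v_\pm(1)\rangle=|0\rangle$, both products $F_\pm(s)F_\pm(s)^\dag$ equal $A^{2s-2}B^{-2s}\proj0$. Theorem~\ref{thm:main} gives
\begin{equation}
\alpha^\infty\ge\kappa_{s,s}^{1/s}\ge\frac{\varepsilon^s}{18}\,(p+q\varepsilon^{-s})^{-2(1-s)/s}.
\end{equation}
As $s\searrow0$, the right-hand side tends to $\varepsilon^{2q}/18$.

For the upper bound, we use the result of \cite{PBR12} that the $2^n$ products of $\psi_\pm$ are perfectly antidistinguishable if $2^{1/n}-1\le\tan(\theta/2)$. This holds for $n=n_\theta$. Each noisy product state is at most the corresponding pure state plus $n\varepsilon I$. The same POVM therefore gives $\alpha(J^{\otimes n})\le2^nn\varepsilon$, and $2n^{1/n}\le3$.

To bound $\kappa$, average a feasible $Y$ with $\mathsf ZY\mathsf Z$, so that $Y=\operatorname{diag}(y_0,y_1)$. We have $Y=\rho_+^{1/2}C\rho_+^{1/2}$ for a contraction $C$. Applying $Y$ to a unit vector orthogonal to $\psi_+$ gives
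\begin{equation}
y_0^2\sin^2(\theta/2)+y_1^2\cos^2(\theta/2)\le\varepsilon/2.
\end{equation}
By the Cauchy--Schwarz inequality, $y_0+y_1\le\sqrt{2\varepsilon}/\sin\theta$. The last claim follows because $\beta_\theta<1/2$ is equivalent to $\cos\theta>4/5$.
\end{proof}

As $\theta\searrow0$, we have $\beta_\theta\sim\theta$ and $1/n_\theta\sim\theta/(2\ln2)$. Thus, in the limit of small angles, no measurement on any number of systems improves the power of $\varepsilon$ delivered by the PBR measurement by more than a factor $2\ln2\approx1.39$.

\section{Conclusion}

\noindent\textbf{Summary.} For full-rank states in finite dimension, the optimal error exponent for antidistinguishing independent preparations is given by the interpolated quantities $\kappa_{s,t}$. Other ensembles follow by a limit. The semi-definite program $\kappa$ of \cite{MNW23} is one member of this family. It gives the exact exponent for the depolarized pair $|0\rangle,|+\rangle$, but not for weakly depolarized states that are nearly parallel.

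\medskip\noindent\textbf{Future directions.} We do not know whether \eqref{eq:main} holds for singular $J$ without taking a limit, whether one may always take $s=t$, or whether the formula can be evaluated efficiently. A closed form for the qubit states with $z(x+z)>1$ is also missing. We have not shown that an ontological model attains the overlap $\alpha^\infty$, and decision problems other than exclusion may give stronger bounds. Finally, our proof does not settle the problem for identical copies posed in \cite{MNW23}. The construction \eqref{eq:M} concatenates the answers from different blocks, which is possible only when the answer is a string.

\appendix

\section{Proof of Lemma~\ref{lem:norms}}\label{app:norms}

Vectorization identifies the algebra of invariant operators with the symmetric subspace of $(\mathbb{C}^q\otimes\mathbb{C}^q)^{\otimes m}$. Its dimension $N$ is at most $(m+1)^{q^2}$.

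By Schur--Weyl duality, $A=\bigoplus_\mu A_\mu\otimes I_{n_\mu}$ and $U^{\otimes m}=\bigoplus_\mu\pi_\mu(U)\otimes I_{n_\mu}$. Here $I_{n_\mu}$ is the identity matrix of size $n_\mu$, and the $\pi_\mu$ are inequivalent irreducible representations whose dimensions satisfy $\sum_\mu d_\mu^2=N$. Schur orthogonality gives
\begin{equation}
n_\mu A_\mu=d_\mu\int A(U)\,\pi_\mu(U)^\dag\,\mathrm{d}U.
\end{equation}
Hence $n_\mu\|A_\mu\|_1\le d_\mu^2\max_U|A(U)|$. Summing over $\mu$ proves \eqref{eq:trace-norm}.

The projection onto the symmetric subspace is $P=N\int\proj{\psi}^{\otimes m}\,\mathrm{d}\psi$, where $\psi$ is a uniformly random unit vector in $\mathbb{C}^q\otimes\mathbb{C}^q$. On this subspace, $A\otimes I$ acts as left multiplication by $A$ on the algebra of invariant operators, which has norm $\|A\|_\infty$. Therefore
\begin{equation}
\|A\|_\infty=\|P(A\otimes I)P\|_\infty\le N^2\max_{\psi,\phi}\big|\langle\psi|^{\otimes m}(A\otimes I)|\phi\rangle^{\otimes m}\big|.
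\end{equation}
The matrix element equals $A(Y)$, where $Y$ is the partial trace of $|\phi\rangle\!\langle\psi|$ over the second factor. Since $\|Y\|_1\le1$, this proves \eqref{eq:op-norm}.\qed

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

Let $(S_m,\Pi_m)$ be the signed scheme, and let $f(\sigma)=\overline{\Pi_m}(\sigma)$. By \eqref{eq:scheme},
\begin{equation}\label{eq:f}
1\le f(\sigma)\le e^{o(m)}\qquad\text{uniformly for }\sigma\in\cD.
\end{equation}
We cut $f$ into narrow bumps by tomography on a small fraction of extra systems. We then translate the bumps with weak noise and add up the translates so as to obtain an almost constant function.

Fix $\delta\in(0,1)$, to be chosen small at the end, and put $m'=\lceil\delta m\rceil$ and $n=m+2m'$. Unless stated otherwise, constants may depend on $\delta$ and $J$ but not on $m$, and $m$ is large. Distances, closed balls $\mathsf B(y,\cdot)$, and volumes refer to the Hilbert--Schmidt norm $\|\cdot\|_2$, either on the space $\mathbb E$ of traceless Hermitian operators on $\cH$ or on the affine space $I/d+\mathbb E$.

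\medskip\noindent\emph{Step 1: translations.} Let $b=\delta/(4d)$. For $u\in\mathbb E$ with $\|u\|_2\le3b$, define the channel
\begin{equation}
\Phi_u(Y)=(1-\delta)Y+\Tr[Y]\,(\delta I/d+u).
\end{equation}
Since $J>0$, there is a constant $C$, depending only on $J$, such that $(2/d)\Tr_\cH[J]\otimes I\le CJ$. Consequently,
\begin{equation}\label{eq:noise-cost}
(\operatorname{id}\otimes\Phi_u)(J)\le(1+C\delta)J.
\end{equation}
Let $\cD^+$ be the set of unit-trace Hermitian operators within distance $b$ of $\cD$. Since $b+3b=\delta/d$,
\begin{equation}\label{eq:inside}
\Phi_u(\sigma)=\Phi_0(\sigma)+u\in\cD\qquad\text{for }\sigma\in\cD^+,\ \|u\|_2\le3b.
\end{equation}
For an invariant operator $W$, we write $\Phi_u^\dag W$ for the result of applying the adjoint of $\Phi_u$ to every copy of $\cH$. This operation is unital and preserves order, and $(\Phi_u^\dag W)(Z)=W((\operatorname{id}\otimes\Phi_u)(Z))$.

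\medskip\noindent\emph{Step 2: bumps.} Choose $y_1,\ldots,y_N\in\cD$ such that the balls $\mathsf B(y_j,2b)$ cover $\cD$. Put $\gamma=b/(2N+2)$, and choose a finite set $\mathcal Y\subset\cD$ such that the balls $\mathsf B(y,\gamma)$, $y\in\mathcal Y$, cover $\cD$.

Measure each of $m'$ systems with a fixed informationally complete POVM, invert the observed frequencies linearly, and let $\hat\sigma$ be the nearest state. By Hoeffding's inequality, there is $c_1>0$ such that, on every input $\sigma^{\otimes m'}$ with $\sigma\in\cD$, the probability that $\|\hat\sigma-\sigma\|_2>\gamma/2$ is at most $e^{-c_1m}$. For $y\in\cD$, let $Q_y$ be the measurement operator of the event $\hat\sigma\in\mathsf B(y,\gamma)$. These operators are invariant and satisfy $0\le Q_y\le I_{m'}\le\sum_{y'\in\mathcal Y}Q_{y'}$. For $\sigma\in\cD$,
\begin{equation}\label{eq:tomography}
Q_y(\sigma)\ge\tfrac12\ \text{ if }\|\sigma-y\|_2\le\gamma/2,\qquad
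Q_y(\sigma)\le e^{-c_1m}\ \text{ if }\|\sigma-y\|_2>2\gamma.
\end{equation}

Let $g_y(\sigma)=f(\sigma)Q_y(\sigma)$ on $\cD\cap\mathsf B(y,2\gamma)$, let $g_y=0$ elsewhere, and put $a_y=\int g_y$. By convexity of $\cD$, the volume of $\cD\cap\mathsf B(y,\gamma/2)$ is bounded below uniformly in $y\in\cD$. Thus \eqref{eq:f} and \eqref{eq:tomography} give, for some $c_2>0$,
\begin{equation}\label{eq:bumps}
c_2\le a_y\le e^{o(m)},\qquad0\le fQ_y-g_y\le e^{-c_1m+o(m)}\ \text{ on }\cD.
\end{equation}

\medskip\noindent\emph{Step 3: an exact partition of unity.} The bumps have different shapes, but convolving any one of them with all the others produces a common shape. Fix $y_0\in\mathcal Y$. Let $\xi_0,\ldots,\xi_N$ be independent random elements of $\mathbb E$ such that $y_j+\xi_j$ has density $g_{y_j}/a_{y_j}$. Each $\xi_j$ has norm at most $2\gamma$, so every partial sum of them has norm at most $b$. The cells
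\begin{equation}
\mathsf C_j=\mathsf B(y_j,2b)\setminus\bigcup_{0\le i<j}\mathsf B(y_i,2b),\qquad0\le j\le N,
\end{equation}
are disjoint and cover $\cD$. For $u\in\mathbb E$, define
\begin{equation}
w_j(u)=\frac{1}{a_{y_j}}\Pr\Big[y_j-u-\sum_{i\ne j}\xi_i\in\mathsf C_j\Big].
\end{equation}
Then $0\le w_j\le1/c_2$, and
\begin{equation}\label{eq:weights}
w_j(u)=0\ \text{ if }\|u\|_2>3b,\qquad w_0(u)=1/a_{y_0}\ \text{ if }\|u\|_2\le b.
\end{equation}
Let $\sigma\in\cD^+$ and $\sigma'=\Phi_0(\sigma)$. The function $u\mapsto g_{y_j}(\sigma'+u)/a_{y_j}$ is the density of $y_j+\xi_j-\sigma'$. By independence,
\begin{equation}\label{eq:unity}
\sum_{j=0}^N\int g_{y_j}(\sigma'+u)\,w_j(u)\,\mathrm{d}u
=\sum_{j=0}^N\Pr\Big[\sigma'-\sum_{i=0}^N\xi_i\in\mathsf C_j\Big]=1.
\end{equation}
The last equality holds because $\sigma'-\sum_i\xi_i\in\cD$ by \eqref{eq:inside}.

\medskip\noindent\emph{Step 4: the operators.} On $m+m'$ systems, define
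\begin{align}
X^{(y_0)}&=\sum_{j=0}^N\int w_j(u)\,\Phi_u^\dag\big(\Pi_m\circ\widehat{Q_{y_j}}\big)\,\mathrm{d}u,\qquad
X'=\frac1{|\mathcal Y|}\sum_{y_0\in\mathcal Y}X^{(y_0)},\\
S'&=\frac{1}{v_b}\int_{\|u\|_2\le b}\Phi_u^\dag\big(S_m\circ\widehat{I_{m'}}\big)\,\mathrm{d}u,
\end{align}
where $v_b$ is the volume of a ball of radius $b$, and the weights in $X^{(y_0)}$ are those built from $y_0$. On $n$ systems, put
\begin{equation}
X=X'\circ\widehat{I_{m'}},\qquad S=S'\circ\widehat{I_{m'}}.
\end{equation}
Clearly $X\ge0$ and $\overline S=I_n$. From $\pm S_m\le\Pi_m$, $I_{m'}\le\sum_{y_0\in\mathcal Y}Q_{y_0}$, and \eqref{eq:weights}, we get
\begin{equation}
\pm S'\le\frac1{v_b}\sum_{y_0\in\mathcal Y}\int_{\|u\|_2\le b}\Phi_u^\dag\big(\Pi_m\circ\widehat{Q_{y_0}}\big)\,\mathrm{d}u
\le\frac1{v_b}\sum_{y_0\in\mathcal Y}a_{y_0}X^{(y_0)}\le e^{o(m)}X'.
\end{equation}
Hence $\pm S\le e^{o(n)}X$. By \eqref{eq:scheme} and \eqref{eq:noise-cost},
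\begin{equation}
X(J)\le e^{o(m)}(1+C\delta)^{m+m'}c_J^{2m'}\lambda^m.
\end{equation}
As $m\to\infty$, the $n$th root of the right-hand side tends to $\big[(1+C\delta)^{1+\delta}c_J^{2\delta}\lambda\big]^{1/(1+2\delta)}$. We choose $\delta$ so small that this is less than $\lambda'$. Then $X(J)\le\lambda'^{\,n}$ for large $m$.

\medskip\noindent\emph{Step 5: the normalization error.} Let $R'=I_{m+m'}-\overline{X'}$ and $R=I_n-\overline X$, so that $R(Y)=R'(Y)(\Tr Y)^{m'}$. For $\sigma\in\cD^+$, the value $\overline{X^{(y_0)}}(\sigma)$ is the left-hand side of \eqref{eq:unity} with $g_{y_j}$ replaced by $fQ_{y_j}$. By \eqref{eq:inside}, \eqref{eq:bumps}, and \eqref{eq:weights},
\begin{equation}\label{eq:flat-states}
|R'(\sigma)|\le e^{-c_1m+o(m)}\qquad\text{uniformly for }\sigma\in\cD^+.
\end{equation}
In view of \eqref{eq:op-norm}, it remains to show that $R(Y)$ is exponentially small, uniformly for $\|Y\|_1\le1$.

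Put $\vartheta=\min\{b/2,\ c_1b/8\}$. An operator with $\|Y\|_1=\Tr Y=1$ is a state. By compactness, there is therefore $\nu\in(0,1)$ such that $Y/\Tr Y$ lies within Hilbert--Schmidt distance $\vartheta$ of $\cD$ whenever $\|Y\|_1\le1$ and $|\Tr Y|\ge1-\nu$.

\smallskip\noindent\textbf{Case A:} $|\Tr Y|<1-\nu$. Write $Y=AB^\dag$ with $\|A\|_2,\|B\|_2\le1$. Since $\overline{X'}\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:flat-states} give
\begin{equation}
\big|\overline{X'}(Y)\big|\le\overline{X'}(AA^\dag)^{1/2}\,\overline{X'}(BB^\dag)^{1/2}\le2.
\end{equation}
Hence $|R(Y)|\le3(1-\nu)^{m'}$.

\smallskip\noindent\textbf{Case B:} $|\Tr Y|\ge1-\nu$. Write $Y/\Tr Y=\sigma+\mathrm{i}H$ with $\sigma$ and $H$ Hermitian. Then $\sigma$ has unit trace and lies within distance $\vartheta$ of $\cD$, while $H\in\mathbb E$ and $\|H\|_2\le\vartheta$. The polynomial
\begin{equation}
p(y)=R'\Big(\sigma+\frac{yb}{2\vartheta}H\Big)
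\end{equation}
has degree at most $2m$, and the argument of $R'$ lies in $\cD^+$ for $y\in[-1,1]$. By \eqref{eq:flat-states} and \eqref{eq:bernstein},
\begin{equation}
|R(Y)|\le|R'(Y/\Tr Y)|=|p(2\mathrm{i}\vartheta/b)|\le e^{4m\vartheta/b-c_1m+o(m)}\le e^{-c_1m/2+o(m)}.
\end{equation}

Since $m'\ge\delta m$ and $n\le3m$, the two cases and \eqref{eq:op-norm} show that $\|R\|_\infty\le e^{-cn}$ for some $c>0$ and all large $m$.\qed

\end{document}
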